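# ASYNCHRONY CAN SLOW LINEARLY-CONSTRAINED GENERATING SET SEARCH EXPONENTIALLY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asynchronous generating set search (GSS) method of Griffin, Kolda, and Lewis handles linear constraints by appending search directions as its smallest step length shrinks. We ask what this device costs in run time. Let $\tau$ be the stopping tolerance, let the minimum step length have its default value $2\tau$, and let the radius that defines nearby constraints be capped at the initial step length. Suppose that evaluation times are independent draws from any nonconstant distribution bounded away from zero and infinity. We construct a projection problem in two variables on which, with probability as close to one as desired, the method needs time $\Omega(1/\tau)$ on unlimited processors. The synchronous method solves the same problem in time $O(\log(1/\tau))$ on one processor. We then consider smooth strongly convex objectives over polyhedra whose approximate tangent cones are nonzero, polled along fixed generators. In this setting $O(1/\tau)$ is a matching upper bound, the synchronous time is always logarithmic, and a one-line change makes the asynchronous time logarithmic as well. No nondegeneracy or strict complementarity is assumed.

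**Key words.** linear constraints, direct search, generating set search, asynchronous parallel optimization, worst-case complexity

**AMS subject classifications.** 90C56, 90C25, 65K05, 65Y05

## 1. Introduction.

Generating set search (GSS) minimizes a function by comparing its values at trial points placed along finitely many directions. Under linear constraints, the directions must generate the tangent cone of those constraints that lie within one step of the current point [9, 12]. Asynchronous variants [7, 8, 10] act on each function value as it arrives, so that every direction has its own step length.

Griffin, Kolda, and Lewis [5] combined these ideas. Whenever the smallest step length drops, their method appends generators for the corresponding tangent cone. They proved the same global convergence result as for the synchronous method. In tests with random evaluation times of 5 to 15 seconds, the asynchronous method was nearly always faster.

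Extra directions do no harm in the convergence proof. Our question is whether they can harm the run time. An appended direction is short, but it may approach a constraint that longer steps must avoid, so it can produce the best trial point. The whole search then inherits its short step. We show that arbitrarily small random variation in evaluation times can make this happen at every scale.

The analyses of asynchronous GSS cited above give no rate of convergence. For synchronous direct search without constraints, Dodangeh and Vicente [2] and Konečný and Richtárik [11] proved logarithmic complexity under strong convexity. With linear constraints, Gratton et al. [4] and Roberts and Royer [15] give complexity bounds for reaching approximate stationarity. Li, Condat, and Richtárik [13] treat convex objectives by a different polling method, which needs the feasible set as the convex hull of listed points. For asynchronous stochastic gradient descent, an adversary can cause a slowdown proportional to the maximum delay [1]. The slowdown found here needs no adversary and is unbounded for a fixed distribution of delays.

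We study the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in\Omega=\{x\in\mathbb R^n: a_i^Tx\le b_i \text{ for all } i\},\tag{1.1}$$

with finitely many constraints and $\|a_i\|=1$. Equality constraints are assumed to have been eliminated. We write $\tau$ for the step length tolerance $\Delta_{\rm tol}$.

Section 2 specifies the algorithm, its parameters, and two examples. In §3 we prove the $\Omega(1/\tau)$ lower bound for random evaluation times. In §4, for strongly convex problems with nonzero tangent cones, we prove the matching upper bound and the logarithmic bounds for the synchronous and modified methods. Section 5 shows that retuning the minimum step length and the cap on the radius cannot give logarithmic worst-case time. Limitations are discussed in §6.

## 2. Asynchronous GSS in continuous time.

### 2.1. Notation.

For $x\in\Omega$ and $s>0$, let $N(x,s)$ be the cone generated by the $a_i$ with $b_i-a_i^Tx\le s$, and let $T(x,s)$ be its polar. We fix a finite set of unit generators for each such tangent cone, as in [5, §4.5], and denote it by $\mathcal G(x,s)$. The union $\mathcal D$ of these sets is finite. A step of length at most $s$ along a member of $\mathcal G(x,s)$ is feasible.

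There is a $\kappa>0$ such that

$$\max_{d\in\mathcal G(x,s)}u^Td\ge\kappa\|u_T\|\tag{2.1}$$

whenever the projection $u_T$ of $u$ onto $T(x,s)$ is nonzero [9, 12].

### 2.2. The algorithm and its parameters.

The initial step length is $\delta_0=1$, and $\tau=2^{-J}$ with $J\ge2$. The minimum step length $\Delta_{\min}\in[2\tau,\frac12]$ is a power of two, with default value $2\tau$. The method of [5] uses $\mathcal G(x,\min\{s,\epsilon_{\max}\})$ at step length $s$. Until §5 we take $\epsilon_{\max}=1$, as in the worked example of [5, §2.7].

Algorithm 1 of [5] then operates as follows, starting with $\delta(x_0)=1$.

1. When $x$ becomes the best point, the directions are reset to $\mathcal G(x,\delta(x))$. Each receives step length $\delta(x)$, and a trial point is submitted for each.

2. Evaluations that finish at the same instant are collected together. A trial point $y=x'+sd$ with parent $x'$ is *acceptable* if $f(y)<f(x')-\alpha s^2$, where $\alpha>0$ is fixed. If an acceptable point improves on the best point, the lowest such point $y$ becomes the best point, with
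$$\delta(y)=\max\{s,\Delta_{\min}\}.\tag{2.2}$$
Running evaluations continue.

3. Otherwise, each returned trial whose parent is the best point $x$ causes the step length of its direction to be halved. Let $s$ now be the smallest step length. Members of $\mathcal G(x,s)$ that are not yet present are appended with step length $s$. A trial is submitted for each halved or appended direction whose step length is at least $\tau$.

4. The method stops, at time $t_{\rm end}$, when all step lengths are below $\tau$.

Function value caching and snapping are not used. Unless stated otherwise, evaluation times lie in $[1,R]$, and there are enough processors for every trial to start at once. The *synchronous* method waits for all evaluations at each iteration. It produces the same iterates as the method above does when every time equals 1.

A point is *born* when it becomes the best point. Following parents back to $x_0$ gives its *ancestry*, in which births are at least one time unit apart. Each link of an ancestry lowers $f$ by at least $\alpha\tau^2$, and each best point submits finitely many trials. Hence the method stops if $f$ is bounded below on $\Omega$.

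### 2.3. Two examples.

Let $Z\ge300$ and $\Lambda=15RZ$. In both examples $f=(\alpha/8)F$, where $F$ is the squared distance to a point, and the solution is the origin. A decrease in $F$ is called a *gain*. Thus a trial of length $s$ is acceptable if its gain exceeds $8s^2$.

**Example A (half-plane).** Minimize $F=(v+\Lambda)^2+w^2$ subject to $v\ge0$. The half-plane has generators $\{e_v,\pm e_w\}$. The whole plane has generators $\{e_v,-e_w,h\}$, where $h=-\frac12e_v+\frac{\sqrt3}2e_w$. Put $r=2v$.

**Example B (wedge).** Minimize $F=(r+\Lambda)^2+(v+\Lambda)^2+w^2$ subject to $v\ge0$ and $(r-\sqrt3v)/2\ge0$, starting on the facet $v=0$. When both constraints are nearby, the generators are $\{e_r,\frac{\sqrt3}2e_r+\frac12e_v,\pm e_w\}$. When only the first is nearby, they are $\{\pm e_r,e_v,\pm e_w\}$. Both sets come from the construction in [5, Theorem 4.1]. Put $h=-e_r$.

In either example, the starting point may be any point with

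$$1<r\le2,\qquad Z-3\le w\le Z-2,\tag{2.3}$$

and with $v=0$ in Example B. Call $-e_w$ *forward* and $h$ *down*. At best points with $w\ge0.95Z$, the following hold for $s\le1$.

**(P1)** The forward direction always belongs to $\mathcal G(x,s)$. The down direction belongs to it exactly when $r>2s$; otherwise $e_w$ belongs to it. A down move of length $s$ lowers $r$ by $s$. All generators other than forward and down are ascent directions.

**(P2)** A forward move of length $s$ gains between $1.8Zs$ and $2Zs$. A down move of length $s$ gains between $\lambda s$ and $2\lambda s$, where $\lambda\ge13RZ$ is a constant.

Property (P1) follows by inspection; in Example B it keeps the iterates on $v=0$. The down moves in an ancestry have total length at most 2, so $w\le Z$ throughout. The forward gain is $2ws-s^2$. The down gain lies in $[(\Lambda-2Z)s,(\Lambda+1)s]$ in Example A and in $[2\Lambda s,2(\Lambda+2)s]$ in Example B. This proves (P2).

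Forward and down trials are therefore always acceptable, and their step lengths are never halved in item 3. Every decrease of the inherited step length comes from an appended direction.

## 3. A lower bound on the run time.

### 3.1. Assumptions on the asynchronicity.

**Condition 3.1.** Evaluation times are independent with a common law $\nu$ on $[1,R]$. The law is not a point mass, and 1 belongs to its support.

The last requirement only fixes the unit of time. We regard each evaluation time as drawn at submission. Let $\mathcal H_t$ be the history up to time $t$, including all times drawn so far.

### 3.2. Definitions and terminology.

Consider either example. Let $t^*$ be the first time at which a point with $w<0.95Z$ is born. The method cannot stop before $t^*$, because forward trials are acceptable until then. Everything in this section concerns times up to $t^*$.

Let $r_0$ be the initial value of $r$, let $\sigma_0=1$, and define

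$$(r_{i+1},\sigma_{i+1})=\begin{cases}(r_i-\sigma_i,\ \sigma_i)&\text{if }r_i>2\sigma_i,\\ (r_i-\sigma_i/2,\ \sigma_i/2)&\text{otherwise.}\end{cases}$$

By induction, $\sigma_i<r_i\le3\sigma_i$. The first case never occurs twice in succession, so $\sum_i\sigma_i\le4$.

Let $I$ be the first index with $\sigma_I=\Delta_{\min}$. A best point $x$ is on *rung* $i<I$ if $(r,\delta(x))=(r_i,\sigma_i)$. It is on rung $I$ if $\delta(x)=\Delta_{\min}$. By (P1), a forward child stays on its parent's rung, and a down child of rung $i<I$ is on rung $i+1$. Thus every best point is on a rung.

We will need the fact that

$$\text{a down move of length } s \text{ starts from a point with } r\le4s.\tag{3.1}$$

Indeed, either $s=\delta(x)$ and $r\le3s$, or $h$ was appended at step length $s$ and so does not belong to $\mathcal G(x,2s)$.

Let $t_i$ be the first time at which the best point and the parents of all running trials are on rungs $i$ or higher, or $t^*$ if that is earlier. These are stopping times, and $t_0=0$.

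### 3.3. Leaving a rung.

Reaching a rung does not settle matters, because an older trial may return and restore a larger step length. Descendants of different points may also keep displacing one another, so that no failed trial is ever acted upon. The next lemma handles both possibilities.

**Lemma 3.2.** *Under Condition 3.1, there are $K,p>0$, depending only on $\nu$ and $R$, such that for $i<I$ and $t\ge0$,*

$$\Pr(t_{i+1}\le t+K\mid\mathcal H_t)\ge p\quad\text{on the event }\{t_i\le t\}.$$

*Proof.* Set

$$\sigma=\sigma_i,\qquad m=\lceil80R\rceil,\qquad K=(m+R+6)R,\qquad \Gamma=2(R+2)Z\sigma .$$

Note that $\Gamma\le6RZ\sigma<\lambda\sigma/2$. Suppose that $t_i\le t$ and $t_{i+1}>t+K$. We show that this excludes an event of fixed positive probability.

*Step 1: the points on rung $i$ form a chain.* The best points on rung $i$ differ only in $w$, and by multiples of $\sigma$. After $t_i$, a new one must be the forward child of an earlier one. It must in fact be the child of the latest one, since the other forward children are no better than that point.

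If this child is rejected, no further point is born on rung $i$, and $t_{i+1}$ occurs at most $R$ later. Since $t_{i+1}>t+K$, the points $x^0,x^1,\dots$ born on rung $i$ after time $t$ therefore exist at least up to index $m+\lfloor R\rfloor+2$. Each is the forward child of its predecessor.

*Step 2: none of $x^0,\dots,x^m$ submits a down trial.* Suppose that $x^k$ does so at time $t'$. The trial returns by $t'+R$, is acceptable, and gains at least $\lambda\sigma/2>\Gamma$. With $l=\lfloor R\rfloor+2$, the point $x^{k+l}$ is born after $t'+R$. Yet it gains at most $2Z\sigma l\le\Gamma$ on $x^k$, so it could not have become the best point.

In particular $r_i\le2\sigma$. All higher rungs therefore have step length at most $\sigma/2$.

*Step 3: a fast chain outruns its competitors.* Suppose that the forward trials of $x^0,\dots,x^{m-1}$ each take at most $1.1$. We claim that no point is born strictly between $x^m$ and $x^{m+1}$.

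Let $y$ be such a point, and measure time from the birth of $x^0$. Then $y$ is on a rung higher than $i$ and is born by time $1.1m+R$. Let $z_1,\dots,z_a=y$ be the part of its ancestry born after time 0. By Step 2, this ancestry contains none of $x^0,\dots,x^m$. So every $z_j$ is on a rung higher than $i$, and $z_1$ is born by time $R$. Also $a-1\le1.1m+R$.

Each $z_j$ is worse than the next chain member to be born, so $F(x^0)-F(z_1)\le\Gamma$. When $z_j$ submits $z_{j+1}$, it is better than the latest chain member. At most $R+1$ chain members are born while that trial runs, and the one after them is better than $z_{j+1}$. Hence

$$F(z_j)-F(z_{j+1})\le\Gamma.$$

If the moves from $z_1$ to $y$ include a down move, let $s$ be the length of the first. Then $\lambda s\le\Gamma$. By (3.1), the down moves have total length at most $4s$, and so total gain at most $8\Gamma$. Each forward move gains at most $Z\sigma$. Therefore

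$$1.8Z\sigma m\le F(x^0)-F(x^m)<F(x^0)-F(y)\le9\Gamma+(1.1m+R)Z\sigma .$$

This gives $0.7m<19R+36\le55R$, contrary to $m\ge80R$.

*Step 4: the excluded event.* Let $E$ be the event that the forward trials of $x^0,\dots,x^{m-1}$ each take at most $1.1$, and that the first trial of $x^m$ along $e_w$ is strictly faster than its forward trial. To define $E$ on every run, use additional independent draws for trials that do not exist. All these times are drawn after $t$, so

$$\Pr(E\mid\mathcal H_t)=p:=\nu([1,1.1])^m\Pr(\theta<\theta')>0,$$

where $\theta,\theta'$ are independent with law $\nu$.

On $E$, Step 3 shows that $x^m$ is still the best point after its trial along $e_w$ has returned and failed. By then the smallest step length has reached $\sigma/2$. Since $r_i>\sigma$, the direction $h$ has been appended and submitted. This contradicts Step 2. ∎

### 3.4. Collapse of the step length.

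**Theorem 3.3.** *Suppose that Condition 3.1 holds, and let $0<\zeta<1$. There is a $Z$, depending only on $\nu$, $R$, and $\zeta$, with the following property. Apply the method of §2.2 to Example A or B, from any starting point allowed by (2.3) and with any admissible $\tau$ and $\Delta_{\min}$. With probability at least $1-\zeta$, the method is still running at time $1/\Delta_{\min}$, and its distance to the solution is then at least $95\%$ of the initial distance. In particular, for $\Delta_{\min}=2\tau$,*

$$\Pr\Big(t_{\rm end}>\frac1{2\tau}\Big)\ge1-\zeta .$$

*Proof.* Applying Lemma 3.2 at successive multiples of $K$ gives $\mathbb E(t_{i+1}-t_i)\le K+K/p$.

Consider the ancestry of the point born at $t^*$. Its forward moves have total length at least $Z-3-0.95Z\ge0.04Z$. At most $t_{i+1}-t_i+1$ of its moves end in $(t_i,t_{i+1}]$, and each of these has length at most $\sigma_i$. The moves ending by $t_I$ thus have total length at most

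$$X=\sum_{i<I}\sigma_i(t_{i+1}-t_i+1),\qquad\text{where }\ \mathbb EX\le4(K+K/p+1).$$

This bound does not depend on $Z$. By Markov's inequality, we can choose $Z$ so that $X\le0.02Z$ with probability at least $1-\zeta$.

On that event, a length of at least $0.02Z\ge6$ is covered after $t_I$. The moves that cover it have length at most $\Delta_{\min}$ and take at least one time unit each. Hence $t^*\ge6/\Delta_{\min}$. Before $t^*$ the distance to the solution is at least $0.95Z$, while the initial distance is at most $Z$. ∎

**Remark 3.4.** The implementation in [5, §4.6] also polls the outward normals of nearby constraints. This does not rescue Example B, provided that a direction admitting no feasible step is discarded. The normal $-e_v$ is such a direction. Along the other normal, $F$ has derivative $\sqrt3\Lambda-(r+\Lambda)>0$. So (P1), (P2), and the proof are unchanged.

## 4. Upper bounds on the run time.

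### 4.1. Assumptions and conditions.

In this section $\Delta_{\min}=2\tau$, and only the generators of §2.1 are polled.

**Assumption 4.1.** The function $f$ is $\mu$-strongly convex on $\mathbb R^n$, and $\nabla f$ is $M$-Lipschitz. Moreover, $T(x,s)\ne\{0\}$ for all $x\in\Omega$ and $s\le1$.

The last requirement ensures that there is always a direction to poll. Let $x^*$ be the solution, $f^*=f(x^*)$, and $\mathcal F=\{x\in\Omega:f(x)\le f(x_0)\}$. The set $\mathcal F$ is bounded. Positive constants $c$ and $C$ may change from line to line. They depend on the problem, the generators, $x_0$, and $\alpha$, but not on $\tau$ or the evaluation times.

### 4.2. Bounding the distance to the solution.

Define

$$\psi(x,s)=\max\Big\{0,\ \max_{d\in\mathcal G(x,s)}-\nabla f(x)^Td\Big\}.$$

The first lemma is an error bound in the spirit of Pang [14]. For unconstrained pattern search, compare [3].

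**Lemma 4.2.** *Under Assumption 4.1, $\|x-x^*\|\le C(\psi(x,s)+s)$ for all $x\in\mathcal F$ and $0<s\le1$.*

*Proof.* Suppose that a set of constraints cannot all be active at one point of $\Omega$. Their largest slack then has a positive minimum over $\Omega$, because that minimum is the attained value of a linear program. Choose $s_0>0$ below all such minima. For $s>s_0$, the claim follows from the boundedness of $\mathcal F$.

For $s\le s_0$, the constraints within distance $s$ of $x$ are all active on some nonempty face. Hoffman's theorem [6] bounds the distance to the solution set of a consistent linear system by a constant times the largest violation. There are finitely many faces, so this face contains a point $\bar x$ with $\|\bar x-x\|\le Cs$.

Write $-\nabla f(x)=u_T+u_N$, using the projections onto $T(x,s)$ and $N(x,s)$. By (2.1), $\|u_T\|\le\psi(x,s)/\kappa$. Both $u_N^T(\bar x-x^*)$ and $\nabla f(x^*)^T(\bar x-x^*)$ are nonnegative. Strong convexity now gives

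$$\mu\|\bar x-x^*\|^2\le(\nabla f(\bar x)+u_N)^T(\bar x-x^*)\le\big(M\|\bar x-x\|+\|u_T\|\big)\|\bar x-x^*\|,$$

and the claim follows. ∎

As in [11], we will count the successes at each step length. Without constraints, $f-f^*$ is quadratic in the distance to $x^*$, which permits only $O(1)$ successes per step length. With constraints it can be linear in that distance, and the same count gives only $O(1/s)$ successes at step length $s$. We therefore replace $f$ by another potential.

A *move* is a step from $y\in\mathcal F$ to $y'=y+sd\in\Omega$ with $d\in\mathcal D$, $s>0$, and $f(y')<f(y)-\alpha s^2$.

**Lemma 4.3.** *Under Assumption 4.1, there are $\eta>0$ and a function $\Phi$ on $\Omega$, with $0\le\Phi(y)\le C\|y-x^*\|$, such that every move with $f(y)\le f^*+\eta$ satisfies*

$$\Phi(y)-\Phi(y')\ge\min\Big\{s,\ \frac{f(y)-f(y')}{2\Phi(y)}\Big\}.\tag{4.1}$$

*Moreover, the lengths of any sequence of consecutive moves starting at any $y\in\mathcal F$ satisfy*

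$$\sum_js_j^2\le C\|y-x^*\|^2.\tag{4.2}$$

*Proof.* Put $\ell(y)=\nabla f(x^*)^T(y-x^*)$ and $q=f-f^*-\ell$. Then $\ell\ge0$ on $\Omega$, and

$$\tfrac\mu2\|y-x^*\|^2\le q(y)\le\tfrac M2\|y-x^*\|^2,\qquad\|\nabla q(y)\|\le M\|y-x^*\|.$$

Hence $\sqrt q$ is Lipschitz with constant $\beta=M/\sqrt{2\mu}$. Let $\gamma$ be the least nonzero value of $|\nabla f(x^*)^Td|$ over $d\in\mathcal D$, or 1 if there is none. Define

$$\Phi=\sqrt q+\frac{\beta+1}{\gamma}\,\ell .$$

Choose $\eta$ so that $\|\nabla q(y)\|\le\gamma$ for all feasible $y$ with $f(y)\le f^*+\eta$.

A move from such a point has $\nabla f(y)^Td<0$ by convexity, so $\nabla f(x^*)^Td<\gamma$. This leaves two cases. If $\nabla f(x^*)^Td\le-\gamma$, then $\Phi$ falls by at least $(\beta+1)s-\beta s=s$. If $\nabla f(x^*)^Td=0$, then $\ell$ is unchanged and

$$\Phi(y)-\Phi(y')=\frac{f(y)-f(y')}{\sqrt{q(y)}+\sqrt{q(y')}}\ge\frac{f(y)-f(y')}{2\Phi(y)}.$$

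This proves (4.1).

In both cases $\Phi(y)^2-\Phi(y')^2\ge\min\{1,\alpha/2\}s^2$. Summing gives (4.2) when $f(y)\le f^*+\eta$. Otherwise $\|y-x^*\|\ge c$, and the bound $\sum_j s_j^2\le(f(x_0)-f^*)/\alpha$ suffices. ∎

### 4.3. The original method.

Let $y_0,\dots,y_L$ be the ancestry of the final best point. Write $\delta_i=\delta(y_i)$, and let $s_i$ be the length of the move from $y_i$ to $y_{i+1}$.

**Theorem 4.4.** *Under Assumption 4.1, the method of §2.2 with $\Delta_{\min}=2\tau$ has $t_{\rm end}=O(1/\tau)$, uniformly over all evaluation times in $[1,R]$.*

*Proof.* The $\delta_i$ are nonincreasing powers of two, and $s_i\ge\delta_{i+1}/2$. Fix a value $\delta$ and let $k=\lceil R\rceil$. Divide the part of the ancestry with $\delta_i=\delta$ into blocks of $k$ links, with at most $k$ links left over. Consider a block from $y_i$ to $y_{i+k}$, and let $C_0$ be a large constant.

If $\|y_i-x^*\|\le C_0\delta$, then (4.2) allows only $O(1)$ further links with this value of $\delta$.

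Otherwise, Lemma 4.2 shows that $\psi=\psi(y_i,\delta)$ exceeds both $c\|y_i-x^*\|$ and $(M+2\alpha)\delta$. One of the first trials of $y_i$ then lowers $f$ by at least $\psi\delta-M\delta^2/2\ge\psi\delta/2$, and it is acceptable. It returns no later than the birth of $y_{i+k}$, so

$$f(y_i)-f(y_{i+k})\ge c\delta\|y_i-x^*\|.$$

While $f(y_i)>f^*+\eta$, this decrease is at least $c\delta$. Afterwards $\Phi$ is decreasing along the ancestry, and summing (4.1) gives

$$\Phi(y_i)-\Phi(y_{i+k})\ge\min\Big\{\frac\delta2,\ \frac{f(y_i)-f(y_{i+k})}{2\Phi(y_i)}\Big\}\ge c\delta.$$

There are thus $O(1/\delta)$ blocks. Summing over $\delta$ gives $L=O(1/\tau)$.

For $a\ge1$, a trial of $x$ with length $2^{-a}\delta(x)$ is submitted when a trial of $x$ with twice that length returns. It therefore returns within $(a+1)R$ of the birth of $x$. Since $\sum_i\log_2(\delta_i/s_i)\le J+L$, the point $y_L$ is born by time $(J+2L)R$. The method stops at most $(J+1)R$ later. ∎

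### 4.4. Inheriting the largest step length.

Rule (2.2) lets a single direction shrink the steps of all the others. In the *modified method*, each trial $y$ records the largest current step length $b(y)$ when it is submitted, and (2.2) is replaced by

$$\delta(y)=\max\{b(y),\Delta_{\min}\}.\tag{4.3}$$

The acceptance test and the appending of directions are unchanged.

Optionally, a direction may be held back while its step length is less than $2^{-H}$ times the largest one. Here $H\in\{0,1,\dots,\infty\}$, and $H=\infty$ means that nothing is held back. The next theorem also allows trials to wait in a queue, so it covers finitely many processors.

**Theorem 4.5.** *Suppose that Assumption 4.1 holds and $\Delta_{\min}=2\tau$. Suppose that each trial returns between 1 and $W$ time units after its submission, unless it is pruned when a new best point is born. Then the modified method stops within distance $C\tau$ of $x^*$, and*

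$$t_{\rm end}\le C\,W\,4^{\min\{H,W\}}\log(1/\tau).$$

*Proof.* Suppose that the largest step length at a best point $x$ has fallen to $b<\delta(x)$. The smallest step length has passed through $2b$. At that moment every member of $\mathcal G(x,2b)$ was present, with step length at least $2b$. Each has since been tried at length $2b$ and found unacceptable. Hence $\psi(x,2b)\le(M+2\alpha)b$, and Lemma 4.2 gives

$$\|x-x^*\|\le Cb.\tag{4.4}$$

At termination $b<\tau$, which proves the first claim.

Use the notation of §4.3, and put $b_i=b(y_{i+1})$. The $\delta_i$ are again nonincreasing. If $\delta_{i+1}<\delta_i$, then $b_i\le\delta_{i+1}<\delta_i$, so (4.4) gives $\|y_i-x^*\|\le C\delta_{i+1}$. By (4.2), for each value $\delta$,

$$\sum_{i:\,\delta_i=\delta}s_i^2\le C\delta^2.\tag{4.5}$$

For $\delta=1$, this is (4.2) applied at $x_0$.

Now consider a link with $\delta_{i+1}=\delta_i=\delta$. If $\delta=2\tau$, then $s_i\ge\delta/2$. Otherwise $b_i=\delta$, so $y_{i+1}$ was submitted while one of the first trials of $y_i$ was outstanding. That was within time $W$ of the birth of $y_i$. Each successive halving takes at least one time unit, and the holding rule permits at most $H$ of them. So $s_i\ge2^{-\min\{H,W\}}\delta$. There are at most $J$ values of $\delta$, and (4.5) yields

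$$L\le C\,4^{\min\{H,W\}}J.$$

While the best point is unchanged, the largest step length halves at least once in every $W$ time units. This is because directions with that step length are never held back, and directions appended later have smaller ones. Link $i$ therefore takes time at most $(\log_2(\delta_i/b_i)+2)W$. Since $b_i\ge\delta_{i+1}/2$, all links together take at most $(J+3L)W$. The last best point takes at most $(J+1)W$ more. ∎

**Corollary 4.6.** *Under Assumption 4.1, the synchronous method with $\Delta_{\min}=2\tau$ stops within distance $C\tau$ of $x^*$ after $O(\log(1/\tau))$ evaluations.*

*Proof.* With unit evaluation times, all current step lengths are equal, so (2.2) and (4.3) coincide. Apply Theorem 4.5 with $W=1$ and $H=\infty$. Each iteration uses at most $|\mathcal D|$ evaluations. ∎

Examples A and B satisfy Assumption 4.1. With $Z$ as in Theorem 3.3, the asynchronous method thus takes time $\Theta(1/\tau)$ on them with probability at least $1-\zeta$. A single processor running the synchronous method takes time $O(\log(1/\tau))$.

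## 5. Parameter choices.

One might try to avoid the collapse by raising $\Delta_{\min}$, or by lowering $\epsilon_{\max}$ as in the experiments of [5]. Each has a price in the worst case. In this section the starting point and the evaluation times may depend on the parameters. An infeasible step is truncated at the boundary, and its untruncated length is used in item 2 of §2.2, as in [5, Algorithm 2].

**Proposition 5.1.** *For each $R>1$ there are three problems satisfying Assumption 4.1, each with fixed generators and a bounded set of starting points, such that the following holds. For all admissible $\tau$ and $\Delta_{\min}$, and every power of two $\epsilon_{\max}\in[2\tau,1]$, some run of the original method on one of these problems, with evaluation times in $[1,R]$, has*

$$t_{\rm end}\ge c\max\Big\{\frac1{\epsilon_{\max}},\ \frac{\epsilon_{\max}}{\Delta_{\min}},\ \log_2^2\frac{\Delta_{\min}}\tau\Big\},$$

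*where $c>0$ is absolute. With $\Delta_{\min}=2\tau$, this is $\Omega(\tau^{-1/2})$ for every $\epsilon_{\max}$. For every choice of both parameters, it is $\Omega(\log^2(1/\tau))$.*

*Proof. First term.* We use zigzagging, a classical difficulty for feasible direction methods [16]. Minimize $(\alpha/8)\|x\|^2$ over $x\in\mathbb R^3$ with $x_1,x_2\ge0$. Generate the half-space $x_2\ge0$ by the normalizations of

$$(1,0,0),\quad(0,0,1),\quad(-1,0,-1),\quad(-1,1,-2).$$

For $x_1\ge0$, exchange the first two coordinates. Let $u=2\epsilon_{\max}$, start at $(u,0,1)$, and use unit times. We may assume $u\le2^{-8}$, since $t_{\rm end}\ge1$.

At $(u,0,w)$ with $w\ge\frac12$, only $x_2\ge0$ is nearby. For step lengths $s\ge\sqrt6u$, the two descent trials are truncated to $(0,0,w-u)$ and $(0,u,w-2u)$. They lower $\|x\|^2$ by $2uw$ and $4uw-4u^2$, respectively. The second is better, and it is acceptable once $s\le\sqrt u/3$. So the step length stays above $\sqrt u/6\ge\sqrt6u$, and the second trial is chosen. By symmetry this repeats until $w<\frac12$, which takes at least $1/(4u)$ moves.

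*Second term.* We may assume $\epsilon_{\max}>\Delta_{\min}$. Take Example A with $Z=300$, starting at $v=\epsilon_{\max}$ and $w=8\epsilon_{\max}$. A forward trial of length $s$ is acceptable exactly when $w>4.5s$. With unit times, all step lengths therefore fall to $\epsilon_{\max}$ without a success. From then on, let forward trials take time $\min\{R,\frac32\}$ and all other trials take time 1. Property (P1), the down gains in (P2), and the upper bound on forward gains remain valid.

The run now follows the recursion of §3.2 from $(r,\sigma)=(2\epsilon_{\max},\epsilon_{\max})$. If $r>2\sigma$, the down trial returns before the forward trial. If $r\le2\sigma$, it is appended after one time unit and returns after two, before any trial of the forward child has returned. In both cases it gains at least $\lambda\sigma/2>4Z\sigma$, which is more than two forward moves gain. It is accepted, and every trial still running is later rejected.

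Thus the step length reaches $\Delta_{\min}$ while $w\ge8\epsilon_{\max}$. Stopping requires $w\le4.5\tau$, which takes at least $\epsilon_{\max}/\Delta_{\min}$ further moves.

*Third term.* Minimize $(\alpha/3)x^2$ on $\mathbb R$ from $x_0=1$, with directions $\pm1$ and unit times. A step of length $s$ toward zero is acceptable exactly when $x>2s$. Each move therefore retains more than half of $x$, and stopping requires $x\le2\tau$. Hence some best point lies in $(2^{-j-1},2^{-j}]$ whenever $2\tau\le2^{-j}\le\Delta_{\min}$. That point begins with step length at least $\Delta_{\min}$, so it remains the best point for time at least $1+\log_2(2^j\Delta_{\min})$. Summing over $j$ gives $\frac12\log_2^2(\Delta_{\min}/\tau)$.

Finally, the larger of the first two terms is at least $\Delta_{\min}^{-1/2}$. This gives the claim for $\Delta_{\min}=2\tau$. The last claim follows by treating $\Delta_{\min}\le\sqrt\tau$ and $\Delta_{\min}>\sqrt\tau$ separately. ∎

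## 6. Conclusions.

Appending directions preserves the global convergence of linearly-constrained GSS, but it need not preserve the rate. For strongly convex problems in the setting of §4, any nonconstant law of evaluation times on $[1,R]$ can raise the run time from $O(\log(1/\tau))$ to $\Theta(1/\tau)$. The logarithmic bound is restored if each new best point inherits the largest step length that its parent had when submitting it.

These results do not conflict with the experiments in [5]. Those use $\epsilon_{\max}=2\tau$, a setting covered by the worst-case Proposition 5.1 but not by Theorem 3.3. Also, our proof of Theorem 3.3 requires a very large $Z$, so it does not indicate how often the collapse occurs in practice. We have not analyzed function value caching, snapping, or the original method with a congested queue. It remains open whether the factor $4^W$ in Theorem 4.5 can be made polynomial in $W$ without holding any direction back.
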